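# CONSTRAINED GENERATION WITHOUT ENUMERATION: THE COST OF DOOB CORRECTIONS FROM A SCALAR GUIDE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Doob's $h$-transform conditions a jump process by reweighting each of its $K$ possible jump targets. When $h$ comes from a scalar guide network, the standard sampler evaluates all of them, so a row generated in $n$ jumps costs $nK$ calls. We determine how far this cost can be lowered. For an exact guide and a constraint of probability at least $p=e^{-L}$, we give an exact sampler that makes $O(n+KL/\log(2+KL/n))$ calls in expectation. It needs no bound on the one-step likelihood ratios. If the guide has excess loss at most a known $\varepsilon\le10^{-3}$ in the unnormalized generator-matching objective, the sampler has total variation error at most $7\sqrt\varepsilon$ and makes $O(nK\sqrt\varepsilon)$ further calls. For all $n,K\ge2$, all $p$ and all such $\varepsilon$, the better of this sampler and rejection sampling is worst-case optimal, up to a constant factor, among *local* samplers. These reach new states one jump at a time, but may look ahead, backtrack and keep particles. For masked tables with an exact model and guide, $K\ge n^2$ and $K^{-n}\le p\le K^{-2}$, the optimal cost is $\Theta(KL/\log K)$ even without locality.

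## 1 INTRODUCTION

Generating table rows that satisfy a query, like generating text that passes a check, amounts to conditioning a pretrained Markov process on its endpoint. Anonymous (2027) do this with Doob's $h$-transform. The generator stays frozen, and a guide reweights each jump from $x$ to $y$ by $h(y)/h(x)$, where $h$ is the probability of ending in the constraint set. The resulting law is the true conditional. We ask what it costs to draw from it.

Consider a categorical column with $K$ values. A scalar guide scores one candidate per call, and the sampler of Anonymous (2027) scores them all. On their Diabetes table this takes up to 2,387 calls per row and sampling step. They identify this linear growth as the chief computational obstacle for masked chains (their Appendix H.5), and avoid it only by giving the guide one output per candidate. Recent analyses of scalar guides avoid enumeration by bounding the ratio $h(y)/h(x)$ and paying for that bound at every step (Rohatgi et al., 2025; Golowich et al., 2026). For a constraint of probability $p$, the ratio can be as large as $1/p$.

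Two facts suggest room for improvement. Since $h$ is harmonic, the normalizer of a reweighted jump is known before any candidate is scored. Moreover, the whole conditioned path has relative entropy $L=\log(1/p)$ from the frozen one, so most jumps change little when $n$ is large. The difficulty is that a few candidates with large ratios may hide at any step, and an exact sampler cannot overlook them. We turn harmonicity into a running balance that tells the sampler when to keep looking.

| Sampler, with an exact guide | Order of the bound on calls | At $n=K=1/p$ |
|---|---|---|
| Enumeration | $nK$ | $K^2$ |
| Rejection sampling | $n/p$ | $K^2$ |
| Speculative step (Appendix A) | $n+K\sqrt{nL}$ | $K^{3/2}\sqrt{\log K}$ |
| **Cyclic sampler (Theorem 4.1)** | $n+KL/\log(2+KL/n)$ | $K\log K/\log\log K$ |
| **Lower bound, local samplers (Theorem 5.1)** | minimum of the above | $K\log K/\log\log K$ |

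Figure 1: Earlier bounds and the new ones.

**Contributions.**

**(1) One jump (§3).** Given a proposal $\mu$ on $K$ points and pointwise access to a normalized target $q$, we sample $q$ exactly with at most $1+\frac\pi2\sqrt{K\chi^2(q\|\mu)}$ evaluations in expectation. A relative-entropy version of this bound adds up along a path.

**(2) Whole paths (§4).** With an exact guide, the cardinality enters the cost additively. When $KL=o(n)$, exact conditioning takes $1+o(1)$ calls per jump. A guide with excess loss $\varepsilon$ must score a further $O(\sqrt\varepsilon)$ fraction of the candidates.

**(3) Matching lower bounds (§5).** Each term is necessary for local samplers, until the cost reaches that of enumeration or rejection sampling. The worst-case saving on a single row disappears if the guide's normalization is discarded. For tables of large cardinality, we also prove optimality against samplers that may query any partially masked row.

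## 2 PRELIMINARIES AND NOTATION

**Notation.** Logarithms are natural, $\asymp$ hides universal constants, and $n,K\ge2$. We use Bennett's function $\psi(u)=(1+u)\log(1+u)-u$. Its inverse on $[0,\infty)$ is increasing and concave, with $\psi^{-1}(x)\asymp\sqrt x$ for $x\le1$ and $\psi^{-1}(x)\asymp x/\log(2+x)$ for $x\ge1$.

**Chains and their conditioning.** Let $X_0=x_0,X_1,\dots,X_n$ be a Markov chain on disjoint finite layers. Its kernel $\mu_x$ at a state $x$ has at most $K$ successors. A constraint is a subset $S$ of the last layer with *selectivity* $\mathbb P(X_n\in S)\ge p$, and $L=\log(1/p)$. Let $h(x)$ be the probability of ending in $S$ from $x$. The conditioned law $\mathbb P^S$ is Markov with kernel $q_x(y)=\mu_x(y)h(y)/h(x)$. Writing $\kappa_x=\mathrm{KL}(q_x\|\mu_x)$ and telescoping,

$$\mathbb E^S\sum_{j<n}\kappa_{X_j}=\mathbb E^S\log\frac{h(X_n)}{h(x_0)}\le L.\tag{1}$$

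**Guides.** A *guide* is a function $g\ge0$ on states that is positive wherever $h$ is. It defines weights $w_x(y)=\mu_x(y)g(y)/g(x)$, which need not sum to one. Its *excess loss* is

$$\mathcal E(g)=\mathbb E^S\sum_{j<n}D(q_{X_j}\|w_{X_j}),\qquad D(q\|w)=\sum_y\Big[q(y)\log\frac{q(y)}{w(y)}-q(y)+w(y)\Big].\tag{2}$$

The guide is *exact* if $\mathcal E(g)=0$, as holds for any positive multiple of $h$.

**Masked tables.** In a masked chain with an exact frozen model, the unmasking schedule is independent of the row and is unchanged by conditioning. Given the schedule, the process has the form above, with $n$ the number of columns and $K$ the largest number of categories or bins. Like $h$, a guide may then be taken independent of time. For such a guide, the average of Eq. 2 over schedules is the excess generalized-KL generator-matching loss (Holderrieth et al., 2025) of the corrected rates in Anonymous (2027, Eqs. 13–14).

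**Samplers.** A *call* at $x$ returns $g(x)$ and $\mu_x$. On the last layer it returns $g(x)$ and whether $x\in S$. The call at $x_0$ is free. A sampler is an adaptive randomized algorithm that knows the parameters and outputs a terminal state it has called. Its *cost* is its expected number of calls. Its *error* is the total variation distance between its output law and the law of $X_n$ under $\mathbb P^S$.

A sampler is *local* if it only calls successors of states it has already called. Enumeration, rejection sampling, sequential Monte Carlo, backtracking and look-ahead rollouts are all local. Every local sampler makes at least $n$ calls.

## 3 SAMPLING ONE CONDITIONED JUMP

Let $\mu$ be a known distribution on at most $K$ candidates. We may evaluate a function $r\ge0$ at one candidate at a time. Put $w=\mu r$ and $Z=\sum_yw(y)>0$. For an exact guide, $r(y)=h(y)/h(x)$ and $Z=1$.

Split each candidate $y$ into $m_y=\lceil K\mu(y)\rceil$ *slots*. A slot $i$ of $y$ has *supply* $a_i=\mu(y)/m_y$ and *demand* $b_i=a_ir(y)$. Supplies are known, while a demand costs one evaluation.

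> **Algorithm 1: the cyclic sampler.**
> 1. Draw a slot $i$ with probability $a_i$, draw $U$ uniformly from $(0,a_i)$, and set $\beta\leftarrow U-b_i$.
> 2. While $\beta>0$ and unvisited slots remain, move to a uniformly random unvisited slot $i$ and set $\beta\leftarrow\beta+a_i-b_i$.
> 3. If $\beta\le0$, return the candidate of the current slot. Otherwise all of $r$ is known, and we return a draw from $w/Z$.

Step 1 is the acceptance test of speculative sampling. Step 2 replaces the full scan that usually follows a rejection. Its length is governed by the norm

$$\|f\|_*=K\Big(\sum_y\mu(y)^2f(y)^2/m_y\Big)^{1/2}.$$

**Theorem 3.1 (Cyclic sampler).** *(i) If $Z\le1$, Algorithm 1 returns an exact sample of $w/Z$. If $Z>1$, its law is within total variation $1-1/Z$ of $w/Z$. (ii) It evaluates at most $K$ distinct candidates, and their expected number is at most*

$$1+2K(1-Z)_++\tfrac\pi2\,\|r-1\|_*.$$

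*Sketch:* Arrange the slots on a random cycle, and draw a path that rises by $a_i$ and then falls by $b_i$ at each slot. The sampler starts at a random upcrossing of a level and stops at the next downcrossing. Upcrossings and downcrossings alternate, so each slot receives its demand. The cost is an area under this path. The proof is in Appendix B.1.

**Lemma 3.2 (Bounds on the norm).** *For every $f$, $\|f\|_*\le K\sum_y\mu(y)|f(y)|$. If $q=\mu r$ is a probability distribution, then*

$$\|r-1\|_*\le\min\Big\{\sqrt{K\chi^2(q\|\mu)},\ \psi^{-1}\big(K\,\mathrm{KL}(q\|\mu)\big)\Big\}.$$

The proof is in Appendix B.2. For uniform $\mu$ on $K$ points, $\|\cdot\|_*$ is the Euclidean norm. A full scan after each rejection costs about $\frac12\|r-1\|_1$, so the cyclic sampler replaces an $\ell_1$ norm by an $\ell_2$ norm.

## 4 CONDITIONING WITHOUT ENUMERATION

We apply Algorithm 1 at every jump, first with an exact guide (§4.1) and then with a learned one (§4.2).

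### 4.1 Exact guides

**Theorem 4.1 (Cost of exact conditioning).** *Let $g$ be exact. Running Algorithm 1 at each state $x$ with $r(y)=g(y)/g(x)$ gives a local sampler with error zero. It never makes more than $nK$ calls, and its cost is at most*

$$n+\tfrac\pi2\,n\,\psi^{-1}(KL/n).\tag{3}$$

*Proof.* By Theorem 3.1(i), the path has law $\mathbb P^S$. By Theorem 3.1(ii) and Lemma 3.2, the step from $x$ costs at most $1+\frac\pi2\psi^{-1}(K\kappa_x)$. The chosen successor has been called, so its kernel is available. Jensen's inequality and Eq. 1 give Eq. 3. ∎

The sampler does not need to know $p$. The argument also applies when conditioning changes the jump times.

**Corollary 4.2 (Continuous time).** *Consider a jump process on a finite space, started at a fixed state, with rates continuous on $[0,1]$ and at most $K$ targets from each state. Suppose a call at $x$ returns the rates out of $x$ and $h(\cdot,x)$ as functions of time. If the conditioned process makes $\bar n>0$ jumps in expectation, it can be simulated exactly at the cost in Eq. 3 with $\bar n$ in place of $n$.*

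The proof is in Appendix B.3.

### 4.2 Learned guides

A learned guide is not harmonic. By Theorem 3.1, weights that sum to less than one only cost time, whereas weights that sum to more than one cause bias. We therefore shrink them slightly.

**Theorem 4.3 (Cost with a learned guide).** *Let $\mathcal E(g)\le\varepsilon\le1$. Running Algorithm 1 with $r(y)=g(y)/\big((1+\sqrt\varepsilon)\,g(x)\big)$ gives a local sampler with error at most $7\sqrt\varepsilon$. It never makes more than $nK$ calls, and its cost is at most*

$$n+\tfrac\pi2\,n\,\psi^{-1}(KL/n)+22\,nK\sqrt\varepsilon.$$

The proof is in Appendix B.4. The error has the same order as the bound $\sqrt{\varepsilon/2}$ that Pinsker's inequality gives for full enumeration.

## 5 LOWER BOUNDS

### 5.1 The optimal cost of local samplers

Let $T(n,K,p,\varepsilon)$ be the least worst-case cost of a local sampler whose error is at most $7\sqrt\varepsilon$ on every instance of §2 with $\mathcal E(g)\le\varepsilon$. In particular, $\varepsilon=0$ asks for exact sampling from an exact guide.

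**Theorem 5.1 (Optimal cost).** *For all $n,K\ge2$, $0<p\le1$ and $0\le\varepsilon\le10^{-3}$,*

$$T(n,K,p,\varepsilon)\asymp\min\Big\{nK,\ \ \frac np,\ \ n+\frac{KL}{\log(2+KL/n)}+nK\sqrt\varepsilon\Big\}.\tag{4}$$

*If $p\le1/16$, the overhead over unconditional sampling satisfies*

$$T(n,K,p,0)-n\asymp n\min\{K,\ 1/p,\ \psi^{-1}(KL/n)\}.\tag{5}$$

*Sketch:* We hide favored values in the columns. Finding one takes about $K$ calls. If its ratio is $R$, it spends $\log R$ of the budget $L$, so a conditioned row can contain about $L/\log R$ of them. An inexact guide can also conceal which column holds a favored value. The proof is in Appendices B.5 and B.6.

One consequence concerns fine binning. When $K\ge n/p$, Eq. 4 has order $n/p$, so even an exact scalar guide gives local samplers no worst-case advantage over rejection sampling.

The saving also depends on the guide's normalization. The loss that Anonymous (2027, Eq. 134) implement renormalizes the weights at each step. Unlike Eq. 2, it is unchanged when the guide is multiplied by a different constant on each layer.

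**Proposition 5.2 (Normalization is necessary).** *Suppose it is only known that $g=c_jh$ on layer $j$, for some constants $c_j>0$. Then every local sampler with error at most $1/4$ has worst-case cost at least $\frac n{16}\min\{K,1/p\}$.*

The proof is in Appendix B.7. This price is paid once per constraint and column order. Enumerating one row reveals every $c_{j+1}/c_j=\sum_yw_x(y)$, after which Theorem 4.1 applies to all further rows.

### 5.2 Tables with unrestricted access

A sampler for a table need not be local, since it can reorder columns or pin many at once. An *unrestricted call* takes any partially masked row $x$. It returns $h(x)$ and the exact posterior marginals of all masked columns, or reports that $x$ has probability zero.

**Theorem 5.3 (Unrestricted access).** *Let $K\ge4$ and $m=\min\{n,\lfloor L/\log K\rfloor\}\ge2$. There is a family of tables with $n$ columns of cardinality at most $K$, and one known product constraint of arity $m$ and selectivity at least $p$, on which every sampler with unrestricted calls and error at most $1/4$ has worst-case cost at least $mK/30$. Consequently, if $K\ge n^2$ and $K^{-n}\le p\le K^{-2}$, the optimal cost for tables is $\Theta(KL/\log K)$.*

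The proof is in Appendix B.8. In this range, the price of conditioning is of the order of one scan of the alphabet for each factor $K$ lost in selectivity.

### 5.3 Deviations between the model and practice

**(1)** We count network calls. Each step still uses $O(K)$ arithmetic operations. The calls of Algorithm 1 are sequential, but batches of doubling size need $O(\log K)$ rounds per step and at most double our bounds. **(2)** The lower bounds concern values of a scalar guide for a fixed constraint. They do not cover vector-valued heads, gradients of the guide, or calls that modify the constraint. **(3)** The saving requires a small excess loss, and we have not measured that loss for trained guides.

## 6 CONCLUSION

An exact Doob correction does not require scoring every candidate. With a harmonic guide, $O(n+K\log(1/p))$ calls suffice, and Eq. 4 gives the optimal order for local samplers, including the effect of training error. The optimal cost with unrestricted calls remains open outside the range of Theorem 5.3.

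## A RELATED WORK

### A.1 Guided generation on finite alphabets

**Nisonoff et al. (2025)** meet the same enumeration cost in discrete guidance and reduce it by a Taylor approximation of the guide. **Wan et al. (2025)** and the TabJump head of **Anonymous (2027)** learn all corrections as one vector. We keep the scalar guide and change the sampler.

**Rohatgi et al. (2025)** and **Golowich et al. (2026)** analyze backtracking and particle methods driven by a scalar value function, and their setting is the closest to ours. For example, the latter show that sequential Monte Carlo with $N$ particles has error $O(n\sqrt{C_{\rm act}(1+C_{\chi^2})/N})$. Here $C_{\rm act}$ bounds $h(y)/h(x)$, a condition they can relax to an average one, and $C_{\chi^2}$ measures the guide's error. These methods tolerate much less accurate guides than Theorem 4.3 does. Our results address the dependence on the alphabet when no such coverage bound is available.

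### A.2 Sampling from a proposal

**Leviathan et al. (2023)** and **Chen et al. (2023)** accept a proposal with probability $\min\{1,r\}$ and otherwise sample the residual $(q-\mu)_+$. With a scalar guide, computing the residual takes a full scan. Pinsker's inequality and Eq. 1 then give the cost $n+K\sqrt{nL/2}$ in Figure 1.

**Chewi et al. (2022)** obtain sublinear query counts under shape constraints, and **Lipkin et al. (2025)** avoid enumeration for Boolean checks on the next token. The greedy rejection sampler of **Harsha et al. (2010)** also uses a normalized target, but its thresholds depend on all the ratios.

**Liggett (2002)** and **Holroyd & Peres (2005)** construct "extra head" rules, in which one walks along a sequence until two counts balance. The stopping rule of Algorithm 1 is a weighted, finite version of this idea. Its square-root cost parallels linear probing in a full hash table (Knuth, 1973). Splitting heavy candidates into slots is the flattening device of Diakonikolas & Kane (2016).

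## B PROOFS

### B.1 Proof of Theorem 3.1

The number $M$ of slots satisfies $2\le K\le M\le2K-1$. Place the slots on positions $1,\dots,M$ in a uniformly random order, independently of the starting slot, and repeat the arrangement periodically. Moving right from the start visits the other slots in uniformly random order, so this realizes Algorithm 1.

Fix the arrangement and index slots by position. Put $d_t=a_t-b_t$, and define $W_0=0$ and $W_t-W_{t-1}=d_t$ for all integers $t$. Then $W_{t+M}=W_t+1-Z$.

For a start at $i$, define the *level* $\ell=W_{i-1}+a_i-U$. The pair $(i,\ell)$ has density one on $W_{i-1}<\ell<W_{i-1}+a_i$, and the balance after visiting position $t$ is $\beta=W_t-\ell$. The pairs $(i,\ell)$ and $(i+M,\ell+1-Z)$ describe the same run. When studying position $t$, we may therefore take $t-M<i\le t$. We ignore the null set of levels equal to some $W_s$.

**The output law.** The run stops at $t$ with $\beta\le0$ exactly when

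$$W_{i-1}<\ell<W_{i-1}+a_i,\qquad W_s>\ell\ \text{ for }i\le s<t,\qquad W_t<\ell.\tag{6}$$

For a given $\ell$, at most one $i$ satisfies Eq. 6, because $i-1$ must be the last index before $t$ at which $W<\ell$. Such an $i$ exists if and only if

$$W_t<\ell<W_t+b_t\qquad\text{and}\qquad\min_{t-M\le s<t}W_s<\ell.\tag{7}$$

Indeed, if $i=t$, the upper limits $W_{i-1}+a_i$ and $W_t+b_t$ coincide. If $i<t$, both upper limits hold automatically, since $\ell<W_i\le W_{i-1}+a_i$ and $\ell<W_{t-1}\le W_t+b_t$.

The probability of stopping at $t$ is the measure of the levels in Eq. 7, which is at most $b_t$. If $Z\le1$, then $W_{t-M}\le W_t$, so the second condition in Eq. 7 is redundant and the probability equals $b_t$. The final draw in step 3 then has probability $1-Z$, and the output law is $w+(1-Z)w/Z=w/Z$.

If $Z>1$, then $W_{i+M-1}<W_{i-1}<\ell$, so every run stops with $\beta\le0$. The output law $q'$ therefore satisfies $q'\le w$, and $\sum_y(q'-w/Z)_+\le1-1/Z$. This proves (i).

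**The cost.** The run moves from $t$ to $t+1$ exactly when $t-M+1<i\le t$ and $W_{i-1}<\ell<W_s$ for all $i\le s\le t$. Again each level determines at most one $i$. The levels that occur are those between $\min_{t-M<s\le t}W_s$ and $W_t$. Summing over $t$ and averaging over arrangements,

$$\mathbb E[\text{number of moves}]=M\;\mathbb E\max_{0\le k<M}\Sigma_k,$$

where $\Sigma_k$ is the sum of the first $k$ of the numbers $d_i$ in a uniformly random order. Kac's identity (Kac, 1954; Spitzer, 1956) states that partial sums of integrable exchangeable variables satisfy

$$\mathbb E\max_{0\le k\le m}\Sigma_k=\sum_{k=1}^m\frac{\mathbb E(\Sigma_k)_+}k.$$

Here $\Sigma_k$ has mean $k(1-Z)/M$ and variance at most $\frac{k(M-k)}{M(M-1)}\|d\|_2^2$. Also $\mathbb EY_+\le(\mathbb EY)_++\frac12\sqrt{\operatorname{Var}Y}$ for any $Y$, and

$$\sum_{k=1}^{M-1}\sqrt{\frac{M-k}k}\le\int_0^M\sqrt{\frac{M-x}x}\,dx=\frac{\pi M}2.$$

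The expected number of moves is therefore at most

$$M(1-Z)_++\frac\pi4\,M\sqrt{\frac M{M-1}}\;\|d\|_2.$$

For $M\ge2$ we have $M\sqrt{M/(M-1)}\le M+1\le2K$, and $K\|d\|_2=\|r-1\|_*$. The start and each move need at most one evaluation, and no candidate needs to be evaluated twice. This proves (ii). ∎

### B.2 Proof of Lemma 3.2

For a slot $i$ of $y$, put $\alpha_i=Ka_i\le1$ and $v_i=\alpha_i|f(y)|$, so that $\|f\|_*=\|v\|_2$. The first claim is $\|v\|_2\le\|v\|_1$. For $f=r-1$, the $\chi^2$ bound follows from $\alpha_i^2\le\alpha_i$.

By Taylor's formula, $\psi(u)/u^2=\int_0^1\frac{1-t}{1+tu}\,dt$, which decreases on $[-1,\infty)$. This gives $\psi(\|v\|_2)\le\sum_i\psi(v_i)$, and also $\psi(|u|)\le\psi(u)$ for $u\ge-1$. Convexity gives $\psi(\alpha u)\le\alpha\psi(u)$ for $0\le\alpha\le1$. Hence

$$\psi(\|r-1\|_*)\le K\sum_y\mu(y)\,\psi(r(y)-1)=K\,\mathrm{KL}(q\|\mu).\qquad∎$$

### B.3 Proof of Corollary 4.2

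Let $Q_t(y,x)$ be the rates and $\lambda=\sum_{y\ne x}Q_t(y,x)$. The conditioned rates are $Q^S_t(y,x)=Q_t(y,x)h(t,y)/h(t,x)$. By the backward equation, they sum to $\lambda^S=\lambda-\partial_t\log h(t,x)$. The holding time at $x$ can therefore be drawn from the call at $x$ alone.

At the jump time, the target has law $q=\mu r$, where $\mu=Q_t(\cdot,x)/\lambda$ and $r(y)=\lambda h(t,y)/(\lambda^Sh(t,x))$. Algorithm 1 samples it exactly. The relative-entropy formula for jump processes gives

$$L\ge\mathrm{KL}(\mathbb P^S\|\mathbb P)=\mathbb E^S\!\int_0^1\Big[\lambda^S\,\mathrm{KL}(q\|\mu)+\lambda^S\log\frac{\lambda^S}\lambda-\lambda^S+\lambda\Big]dt\ge\mathbb E^S\!\int_0^1\lambda^S\,\mathrm{KL}(q\|\mu)\,dt.$$

Apply Theorem 3.1, Lemma 3.2 and Jensen's inequality for the measure $\lambda^S\,dt\,d\mathbb P^S$, whose total mass is $\bar n$. ∎

### B.4 Proof of Theorem 4.3

By Theorem 4.1 we may assume $\gamma=\sqrt\varepsilon>0$. Put $Z_x=\sum_yw_x(y)$ and $\hat q_x=w_x/Z_x$. By Theorem 3.1, the sampler's kernel is within total variation $e_x=(1-(1+\gamma)/Z_x)_+$ of $\hat q_x$. Where $g(x)=0$ or $Z_x=0$, let both kernels be $\mu_x$ and put $e_x=0$. The conditioned chain never visits such states. Let $\hat{\mathbb P}$ be the path law of the kernels $\hat q_x$, and $\mathbb P'$ that of the sampler.

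**The error.** At states with $h(x)>0$,

$$D_x:=D(q_x\|w_x)=\mathrm{KL}(q_x\|\hat q_x)+(Z_x-1-\log Z_x).$$

Both terms are nonnegative. The chain rule and Pinsker's inequality give $\mathrm{TV}(\mathbb P^S,\hat{\mathbb P})\le\sqrt{\varepsilon/2}$.

If $Z_x>1$, put $\sigma=1-1/Z_x$. Then $D_x\ge\sum_{k\ge2}(1-1/k)\sigma^k\ge\sigma^2/2$, and

$$e_x=\big((1+\gamma)\sigma-\gamma\big)_+\le\frac{(1+\gamma)^2\sigma^2}{4\gamma}\le\frac{2D_x}\gamma.$$

Thus $V=\sum_{j<n}e_{X_j}$ satisfies $\mathbb E^SV\le2\gamma$.

Couple $\hat{\mathbb P}$ and $\mathbb P'$ step by step. Along the $\hat{\mathbb P}$ path, let $\tau$ be the first $j$ with $e_{X_0}+\dots+e_{X_j}>1$, and put $\tau=n$ if there is none. The paths first separate on leaving some $X_j$ with $j<\tau$ with probability at most $\hat{\mathbb E}\sum_{j<\tau}e_{X_j}\le\hat{\mathbb E}\min\{1,V\}$. The same quantity bounds $\hat{\mathbb P}(\tau<n)$. Since $\hat{\mathbb E}\min\{1,V\}\le2\gamma+\sqrt{\varepsilon/2}$,

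$$\mathrm{TV}(\mathbb P^S,\mathbb P')\le4\gamma+3\sqrt{\varepsilon/2}\le7\sqrt\varepsilon.$$

**The cost.** Let $1+C_x$ be the expected number of calls in the step from $x$, so that $0\le C_x\le K$. Suppose $h(x)>0$, and put $\Delta_x=\|\mu_xr-q_x\|_1\le\gamma+\|w_x-q_x\|_1$. The weights $\mu_xr$ sum to at least $1-\Delta_x$. By the triangle inequality and Lemma 3.2, $\|r-1\|_*\le\psi^{-1}(K\kappa_x)+K\Delta_x$. Theorem 3.1 and $C_x\le K$ now give

$$C_x\le\tfrac\pi2\psi^{-1}(K\kappa_x)+(2+\tfrac\pi2)K\min\{1,\Delta_x\}.$$

Let $H=\|\sqrt{w_x}-\sqrt{q_x}\|_2$. The inequality $\log t\ge2(1-t^{-1/2})$ gives $H^2\le D_x$, and Cauchy–Schwarz gives $\|w_x-q_x\|_1\le H(2+H)$. Hence $\min\{1,\Delta_x\}\le\gamma+3\sqrt{D_x}$. Since $\mathbb E^S\sum_j\sqrt{D_{X_j}}\le\sqrt{n\varepsilon}\le n\gamma$, Eq. 1 and Jensen's inequality yield

$$\mathbb E^S\sum_{j<n}C_{X_j}\le\tfrac\pi2\,n\,\psi^{-1}(KL/n)+15\,nK\gamma.$$

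The sum lies in $[0,nK]$, so replacing $\mathbb P^S$ by $\mathbb P'$ adds at most $7nK\gamma$. ∎

### B.5 Hard chains and a search lemma

Let $N=n-1$ and $2\le k\le K$. Our hard chains reveal $N$ independent uniform columns $z_1,\dots,z_N\in\{1,\dots,k\}$ in order, and then a binary label. States are prefixes, and $S$ says that the label is 1.

To specify a chain, we give $h$ on prefixes of the $N$ columns. It starts from $h(x_0)=p$ and is multiplied at each column by ratios that average to one. Ratios that we do not mention equal one. If $h\le1$ throughout, we let the label be 1 with probability $h(z_1,\dots,z_N)$. Then $h$ is the true $h$-function and the selectivity is $p$.

The chain depends on independent *secrets* $\theta_i$. Each is a pair (column, value), uniform on $\Theta_i=J_i\times\{1,\dots,k\}$, where the $J_i$ are disjoint nonempty sets of columns. A state *hits* the secret $(j,a)$ if it has $z_j=a$. A call at a prefix of length $j\le N$ *tests* the pair $(j,z_j)$.

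**Lemma B.1 (Search).** *Suppose the answer to a call depends only on the state and on the secrets that it hits. Let $f_i$ be the probability that a local sampler tests $\theta_i$. Then the expected number of calls that test pairs of $\Theta_i$ is at least $(|\Theta_i|f_i+1)/2$. The output hits $\theta_i$ with probability at most $f_i$.*

*Proof.* By locality, a called state hits $\theta_i$ only if $\theta_i$ is tested at that call or earlier. This gives the last claim.

Fix the sampler's coins and the other secrets, and put $B=|\Theta_i|$. Consider the run in which every call is answered as if it did not hit $\theta_i$. It tests a fixed list of $\ell\le B$ distinct pairs of $\Theta_i$, and the true run follows it until $\theta_i$ is tested. We have $\ell\ge1$, because the sampler must reach the last layer. The secret is tested with probability $\ell/B$, and the expected number of tests is at least

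$$\sum_{t=1}^{\ell}\Big(1-\frac{t-1}B\Big)\ge\frac{\ell+1}2.$$

Average over the coins and the other secrets. ∎

All costs below are averaged over the secrets, so they bound the worst-case cost from below.

### B.6 Proof of Theorem 5.1

The upper bounds follow from Theorems 4.1 and 4.3 and from rejection sampling, which is exact and costs at most $n/p$. For the lower bound, put

$$A=\min\{K,\ 1/p,\ 1+\psi^{-1}(KL/n)\},\qquad A'=\min\{K\sqrt\varepsilon,\ 1/p\}.$$

The right side of Eq. 4 is $O(nA+nA')$, so it suffices to treat $nA$ and $nA'$ separately. Note that $7\sqrt\varepsilon\le1/4$.

**Step 1: an exact guide and error $1/4$ force cost $nA/144$.** Take integers $s,b\ge1$ and $R\ge2$ with

$$sb\le N,\qquad k:=bR\le K,\qquad R^s\le1/p.\tag{8}$$

Form $s$ consecutive blocks of $b$ columns, and give each of these columns its own secret. Until the first hit within a block, the ratio at each of its columns is $R$ for a hit and $(1-1/b)/(1-1/k)\le1$ otherwise. These ratios average to one, and $h\le pR^s\le1$. Take $g=h$, so that Lemma B.1 applies.

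Under $\mathbb P^S$, each block contains a hit with probability $1-(1-1/b)^b\ge1-1/e$. The sampler's output therefore has a hit in that block with probability more than $1/3$. By Lemma B.1,

$$\text{cost}\ge sk/6=sbR/6.\tag{9}$$

If $A<6$, the trivial bound $n$ suffices. Otherwise take $R=\lfloor A/3\rfloor\ge A/6$, $b=\min\{N,\lfloor K/R\rfloor\}$ and $s=\lfloor N/b\rfloor$. Only the last condition of Eq. 8 needs checking. If $b=N$, then $s=1$ and $R\le1/p$. Otherwise $s\le2nR/K$, and

$$2R\log R\le A\log(A/e)\le\psi(A-1)\le KL/n,$$

so $s\log R\le L$. Since $sb\ge N/2\ge n/4$, Eq. 9 gives cost at least $nA/144$.

**Step 2: an inexact guide forces cost $\Omega(nA')$.** Take $1\le s\le N$ and $0<\eta\le1/2$ such that $R=k\eta$ lies in $[1,1/p]$. Form $s$ consecutive blocks of $b=\lfloor N/s\rfloor$ columns, and give each *block* one secret, so that $|\Theta_i|=bk$. Put $\rho=(1-\eta)/(1-1/k)\in[1-\eta,1]$.

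Until the first hit in the whole row, the ratio at the column of each secret is $R$ for a hit and $\rho$ otherwise. Then $h\le pR\le1$, and a conditioned row contains a hit with probability $1-(1-\eta)^s$.

Define $g=p$ on prefixes without a hit and $g=pR/\rho$ on prefixes with one. At the label step, put $g(y)=g(x)h(y)/h(x)$. The label's probability is $p\rho^s$ if there is no hit, and $p\rho^{i-1}R$ if the first hit is in block $i$. So the answers reveal nothing about a secret that is not hit, and Lemma B.1 applies. A sampler with error $\delta$ therefore has

$$\text{cost}\ge\frac{bk}2\big(1-(1-\eta)^s-\delta\big).\tag{10}$$

Along any path, $w_x=q_x/\rho$ at no more than $s$ steps, and $w_x=q_x$ at the others. For $\eta\le1/4$ this gives

$$\mathcal E(g)\le s\big(1/\rho-1+\log\rho\big)\le\frac s2\Big(\frac\eta{1-\eta}\Big)^2\le s\eta^2.$$

If $A'<28$, the trivial bound suffices. If $A'\ge28$ and $n\le784$, apply Eq. 9 with $s=b=1$ and $R=\min\{K,\lfloor1/p\rfloor\}$ to get cost at least $A'/12=\Omega(nA')$. In the remaining case take

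$$s=784,\qquad\eta=\sqrt\varepsilon/28,\qquad k=\min\{K,\lfloor1/(p\eta)\rfloor\}.$$

Then $1\le A'/28\le k\eta\le1/p$ and $\mathcal E(g)\le\varepsilon$. Since $s\eta=28\sqrt\varepsilon\le1$, we have $1-(1-\eta)^s\ge s\eta/2=14\sqrt\varepsilon$. Using $b\ge n/(4s)$ and $k\sqrt\varepsilon\ge A'$, Eq. 10 with $\delta=7\sqrt\varepsilon$ gives cost at least $nA'/896$. This proves Eq. 4.

**Step 3: the overhead of exact sampling.** Let $p\le1/16$, $k=K$ and $u=\min\{1,\sqrt{KL/(16n)}\}$. Give every column its own secret. Call a column *active* if $h\le1/2$ just before it. At an active column, the ratio is $1+u$ for a hit and $1-u/(K-1)$ otherwise. Then $h\le1$, and we take $g=h$.

At each column, $\kappa_x\le\chi^2(q_x\|\mu_x)\le u^2/(K-1)$. The conditioned law of $(z_1,\dots,z_N)$ thus has relative entropy at most $L/8$ from the uniform law. Let $F=\{h(z_1,\dots,z_N)>1/2\}$. Markov's inequality gives $\mathbb P(F)\le2p\le\sqrt p$. By data processing,

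$$\mathbb P^S(F)\cdot L/2\le L/8+\log2\le3L/8.$$

Outside $F$ every column is active, because $h$ stays constant once it exceeds $1/2$. So under $\mathbb P^S$ each column is active with probability at least $1/4$, and is hit with probability at least $(1+u/4)/K$.

By Lemma B.1, an exact sampler spends at least $1+u/8$ calls per column in expectation, and one more on the label. Hence

$$T(n,K,p,0)-n\ge Nu/8\ge\tfrac1{64}\min\{n,\sqrt{nKL}\}.$$

This gives the lower bound in Eq. 5 when $A<288$. When $A\ge288$, Step 1 gives an overhead of at least $nA/288$. ∎

### B.7 Proof of Proposition 5.2

Use the construction of Step 2 with $s=1$, $\eta=1/2$ and $k=\min\{K,\lfloor2/p\rfloor\}$. Then $g=h$ on the layers before the secret's column, and $g=h/\rho$ from that column on. Eq. 10 with $b=N$ and $\delta=1/4$ gives cost at least $Nk/8\ge\frac n{16}\min\{K,1/p\}$. ∎

### B.8 Proof of Theorem 5.3

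Let $k=\lfloor K/2\rfloor$. The first $m$ columns take values $(z_j,\sigma_j)\in\{1,\dots,k\}\times\{0,1\}$, and the other columns are constant. Draw a secret $\theta$ uniformly from $\{1,\dots,k\}^m$. In a row, $z$ is uniform. Given $z$, the string $\sigma$ is uniform among those of even parity if $z=\theta$, and among those of odd parity otherwise.

Let $S=\{\sigma_1=\dots=\sigma_m=0\}$. The only row of positive probability in $S$ is $(\theta,0)$, and the selectivity is $2(2k)^{-m}\ge p$.

Say that a call *agrees* if $z_j=\theta_j$ on all its unmasked columns among the first $m$. It is *decisive* if it agrees and at least $m-1$ of these columns are unmasked. The answer to any other call is determined by the query and by whether it agrees:

- If at least two of the $m$ columns are masked, their marginals are uniform, because any $m-1$ bits of $\sigma$ are uniform and independent of $z$. The value of $h$ depends on $\theta$ only through agreement.
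- If at most one is masked and the call disagrees, the answer is computed from the odd-parity rule, and $h=0$.

A sampler calls its output, so it makes a decisive call with probability at least $3/4$. Simulate it up to its first decisive call using tests "is $\theta_j=a$?". For each call, test the unmasked columns in turn and stop at the first negative answer. Each call causes at most one negative test.

Let $f_j$ be the probability that column $j$ receives a positive test. Then $\sum_jf_j\ge\frac34(m-1)$. As in Lemma B.1, fixing the coins and the other coordinates of $\theta$ fixes a list of $\ell\le k$ distinct values tried in column $j$. A positive test has probability $\ell/k$, and the expected number of negative tests is at least

$$\sum_{t=1}^\ell\Big(1-\frac tk\Big)\ge\frac\ell k\cdot\frac{k-1}2.$$

The cost is therefore at least $\frac38(m-1)(k-1)$. Since $m-1\ge m/2$ and $k-1\ge K/5$, this is at least $mK/30$.

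Finally, suppose $K\ge n^2$ and $K^{-n}\le p\le K^{-2}$. Then $m\ge L/(2\log K)$, which gives the lower bound $\Omega(KL/\log K)$. Also $KL/n\ge\sqrt K$ and $n\le KL/\log K$, so Theorem 4.1, applied in any fixed column order, costs $O(KL/\log K)$. ∎
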